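# On the tradeoff between richness and computation in scale-invariant boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Each round of boosting searches a base class for a classifier with a large edge. Blanchard, Lugosi, and Vayatis (2003) suggested that rich base classes are hard to search. We determine this tradeoff among all classes of finite VC dimension on $\mathbb R^d$ that are invariant under increasing transformations of the coordinates. Every such class consists of decision trees of bounded size. Its richness is measured by its order $k$, the largest number of interacting coordinates, and its span is dense for every distribution exactly when $k=d$.

Let $k\ge2$, and allow the weak learner a budget of $O(n^r)$ on $n$ points. For the best class of order $k$, the fraction of the optimal edge that can be guaranteed is $(1-1/r)^{\Theta(k)}$, up to absolute constant factors. This holds unconditionally, for all $r>1$, when the budget is the length of a candidate list chosen before the weights are seen. It holds for the running time of arbitrary algorithms, for all $r\ge2$, under the gap exponential time hypothesis. Under that hypothesis, a polynomial-time weak learner that keeps an inverse-polynomial fraction of the edge requires $k=O(\log d)$. This order is attainable with polynomially many prescribed groups of coordinates.

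**Keywords:** classification, boosting, scale invariance, decision trees, computational complexity

## 1. Introduction

The base class of a boosting method has to meet two demands. Its linear combinations should approximate many targets, and it should be easy to search. Decision stumps are easy to search but produce only additive functions. Rectangles, balls, half-spaces and large trees give universal consistency, but searching them is expensive in high dimension. In Section 6 of their paper, Blanchard, Lugosi, and Vayatis (2003) suggest that this reflects a general tradeoff, and they propose looking for intermediate classes. They also stress invariance as a criterion for choosing a class.

These two issues are linked. Without an invariance requirement, a class can be both universal and trivial to search (see Section 6 below). We therefore study *scale-invariant* classes, which are unchanged when each feature is transformed by an increasing bijection. This is the natural requirement when features are measured in unrelated units.

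We first show that scale invariance and finite VC dimension force a class to consist of trees of bounded size. Its approximation power then depends, up to constants and for continuous marginals, only on which sets of coordinates interact. Let $k$ be the size of the largest such set.

The main result, Theorem 2, relates $k$, the computational budget $n^r$, and the fraction $\gamma$ of the optimal edge that the weak learner guarantees. Up to absolute constant factors, the best possible relation for $k\ge 2$ is

$$\gamma=(1-1/r)^{\Theta(k)}.$$

The impossibility half is unconditional for weak learners that search a candidate list. For general algorithms it assumes the gap exponential time hypothesis and matches the algorithmic half for $r\ge2$.

The impossibility half has to cover every invariant class, with constants that do not depend on its VC dimension. Hardness of particular classes does not give this, because enlarging a class can make it easier to search. We show that the search problem for $k$-dimensional orthants embeds, with arbitrarily small distortion, in that of every class of order $k$. For orthants we give a matching algorithm, which alternates between partitioning the parameter space and discarding coordinates by polynomial extrapolation.

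Section 2 gives the definitions and reviews earlier work, and Section 3 states the main results. The weak learners are constructed in Section 4. Section 5 derives a rate of convergence for boosting with almost linear time per round. Section 6 treats classes that are not scale invariant. The structure theorem and the impossibility results are proved in Section 7.

## 2. Setup

### 2.1 Problem formulation and notation

A *base class* is a nonempty set $\mathcal C$ of functions $\mathbb R^d\to\{-1,1\}$ that is closed under negation. We write $\mathcal F_\lambda(\mathcal C)=\lambda\,\mathrm{conv}(\mathcal C)$ and $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise, and a *box* is a product of intervals.

A *rescaling* is a map $T(x)=(T_1(x_1),\dots,T_d(x_d))$ in which each $T_i$ is an increasing bijection of $\mathbb R$. We call $\mathcal C$ *admissible* if its VC dimension $V$ is finite and $g\circ T\in\mathcal C$ for every $g\in\mathcal C$ and every rescaling $T$.

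**Interactions.** A number $\beta$ is a *breakpoint* of $g$ on axis $i$ if, for every neighborhood $U$ of $\beta$, there are points $x,x'$ that differ only in coordinate $i$, with $x_i,x_i'\in U$ and $g(x)\ne g(x')$.

Suppose $g$ has finitely many breakpoints. Off the hyperplanes they define, $g$ has a unique expansion

$$g(x)=\sum_{I\subset[d]}\ \sum_{\beta}c_{I,\beta}(g)\,\mathbb I[x_I\le\beta],\tag{1}$$

where $\beta=(\beta_i)_{i\in I}$ runs over tuples of breakpoints. Indeed, on one axis the functions $1$ and $\mathbb I[x_i\le\beta_i]$ form a basis of the step functions, and we take products. The coefficients are mixed differences of values of $g$, so they are integers bounded by $2^d$ in absolute value. A rescaling can move the breakpoints to any positions in the same order, and it preserves the coefficients.

For a class of such functions, let $\Delta(\mathcal C)$ consist of all subsets of those $I$ for which some $c_{I,\beta}(g)$ is nonzero. The *order* of $\mathcal C$ is the largest size of a member of $\Delta(\mathcal C)$. Stumps have order 1, trees of depth $k\le d$ have order $k$, and rectangles have order $d$. For a nonempty family $\Delta$ closed under taking subsets, the *orthant class*

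$$\mathcal O_\Delta=\big\{\pm(2\,\mathbb I[x_I\le t]-1):\ I\in\Delta,\ t\in\mathbb R^I\big\}$$

is admissible and satisfies $\Delta(\mathcal O_\Delta)=\Delta$.

**Weak learners.** A round of boosting supplies a sample $S$ of $n$ points and signed weights $u:S\to\mathbb R$. The *edge* of $g$ is $\langle u,g\rangle=\sum_{x\in S}u(x)g(x)$. A weak learner has *quality* $\gamma$ if, on every input, it returns $g\in\mathcal C$ with

$$\langle u,g\rangle\ge\gamma\max_{g'\in\mathcal C}\langle u,g'\rangle.\tag{2}$$

We use two measures of cost. In both, the constant in $O(n^r)$ may depend on $\mathcal C$, $r$ and $\gamma$.

* $\gamma_{\rm list}(\mathcal C,r)$ is the supremum of those $\gamma$ for which every $S$ has a list $\mathcal D\subset\mathcal C$ of size $O(n^r)$ that contains a solution of (2) for every $u$.
* For admissible $\mathcal C$, $\gamma_{\rm time}(\mathcal C,r)$ is the supremum of those $\gamma$ for which a randomized algorithm outputs, in time $O(n^r)$ and with probability at least $2/3$, the values on $S$ of a solution of (2).

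Time is measured on a word RAM. Points are given by their coordinatewise ranks, and weights are integers of $O(\log n)$ bits.

By convex separation, a list has quality $\gamma$ exactly when $\mathcal F_{\gamma\lambda}(\mathcal C)\subset\mathcal F_\lambda(\mathcal D)$ as sets of functions on $S$. Thus $1/\gamma$ is the factor by which the list inflates the regularization parameter.

The *gap exponential time hypothesis* (Gap-ETH) is due to Dinur (2016) and Manurangsi and Raghavendra (2017). We use its randomized form, which concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It asserts that, for some $\delta,\epsilon\in(0,1/2]$, no bounded-error algorithm running in time $O(2^{\delta v})$ distinguishes satisfiable formulas from those in which every assignment violates at least an $\epsilon$ fraction of the clauses.

### 2.2 Relation to earlier work

**Richness.** Breiman (2000) showed that trees with $d+1$ leaves have dense span, and Friedman (2001) related tree size to interaction order. Lugosi, Mendelson, and Koltchinskii (2003) constructed rich classes of very small VC dimension. Alon, Gonen, Hazan, and Moran (2023) and da Cunha, Larsen, and Zou (2026) measure the expressive power of a base class through discrepancy. The short argument behind Theorem 1(i) is in the spirit of results on ordered structures of polynomial growth (Balogh, Bollobás, and Morris, 2006).

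**Searching particular classes.** When the dimension is part of the input, approximate maximum agreement is NP-hard for several standard classes (Ben-David, Eiron, and Long, 2003; Feldman, Gopalan, Khot, and Ponnuswami, 2009). In fixed dimension $k\ge3$, the best orthant can be found in time $O(n^{k/2})$ (Chan, 2013). For exact optimization over boxes and orthants, an exponent linear in $k$ is necessary under standard hypotheses (Giannopoulos, Knauer, Wahlström, and Werner, 2012; Backurs, Dikkala, and Tzamos, 2016). We know of no earlier bound that covers all invariant classes, or that determines how the exponent depends on the quality.

**Techniques.** Lemma 4 is the range structure of Bentley and Maurer (1980), with an explicit count of its pieces. Used alone, it loses a factor of order $\log r$ in the exponent of $\gamma$. Lemma 6 removes this factor. It uses the partition method of Overmars and Yap (1991), the symmetrization of Minsky and Papert (1969), and extrapolation as in Linial and Nisan (1990). The counting arguments for lists are related to lower bounds for range searching (Chazelle, 1990). Grouping variables and taking products of constraints is a standard way to use Gap-ETH (Chalermsook et al., 2017).

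## 3. Main results

The first theorem describes all admissible classes. A bar denotes closure in $L_1(\mu)$.

**Theorem 1** *Let $\mathcal C$ be admissible, with VC dimension $V$.*

*(i) Every $g\in\mathcal C$ has at most $V$ breakpoints on each axis. Hence $g$ is constant on each cell of a grid with at most $(2V+1)^d$ cells, whose sides are points or open intervals.*

*(ii) Let $\Delta=\Delta(\mathcal C)$. There is a constant $\kappa$ such that, for every $\lambda>0$ and every distribution $\mu$,*

$$\overline{\mathcal F_\lambda(\mathcal O_\Delta)}\subset\overline{\mathcal F_{\kappa\lambda}(\mathcal C)}.$$

*If the marginals of $\mu$ have no atoms, then also $\overline{\mathcal F_\lambda(\mathcal C)}\subset\overline{\mathcal F_{\kappa\lambda}(\mathcal O_\Delta)}$.*

*(iii) The span of $\mathcal C$ is dense in $L_1(\mu)$ for every $\mu$ if and only if $\mathcal C$ has order $d$.*

We call a class with the property in (iii) *universal*. The next theorem is the main result.

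**Theorem 2** *Let $\mathcal C$ be admissible of order $k\ge2$, let $\Delta=\Delta(\mathcal C)$, and let $r>1$.*

*(a) Both $\gamma_{\rm list}(\mathcal O_\Delta,r)$ and $\gamma_{\rm time}(\mathcal O_\Delta,r)$ are at least $2^{-10}(1-1/r)^{111k}$.*

*(b) $\gamma_{\rm list}(\mathcal C,r)\le2(1-1/r)^{k/5}$.*

*(c) Assume Gap-ETH and put $c=\epsilon\delta/3$. Then $\gamma_{\rm time}(\mathcal C,r)\le2e^{-ck/r}$. For $r\ge2$ this is at most $2(1-1/r)^{ck/2}$.*

Neither $d$ nor $V$ appears in these bounds. This lets us apply them to a sequence of classes in growing dimension.

**Corollary 3** *Assume Gap-ETH. Let $\mathcal C_d$ be admissible on $\mathbb R^d$, of order $k_d$. If these classes have a weak learner of quality $\gamma_d>0$ that runs in time polynomial in $n$ and $d$, then*

$$k_d=O\big(\log(2/\gamma_d)\big).$$

*Thus constant quality forces bounded order, inverse-polynomial quality forces $k_d=O(\log d)$, and universality forces $\gamma_d\le e^{-\Omega(d)}$.*

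*Conversely, and unconditionally, let $\Delta$ be generated by a given collection of polynomially many sets of size $O(\log d)$. Then $\mathcal O_\Delta$ has a polynomial-time weak learner of inverse-polynomial quality.*

PROOF. For each fixed $d$, a polynomial running time is $O(n^r)$ with $r$ independent of $d$. Apply Theorem 2(c). For the converse, apply Lemma 4 below with $L=k$ to each given set. By (3), this gives quality $2^{-3k}$ in time $2^{O(k)}n^2\log n$ per set. ∎

**Remark 1.** (THE TWO ENDS OF THE TRADEOFF.) For $2\le s\le k$, quality $2^{-s}$ requires a budget $n^{\Theta(k/s)}$ with the best class, unconditionally for lists and under Gap-ETH for time. At the other end, the universal orthant class has a weak learner running in time $O(n^{1+\varepsilon})$ whose quality does not depend on $n$.

**Remark 2.** (SCOPE.) Parts (b) and (c) concern the guarantee (2) for arbitrary weights. They are not lower bounds for all learning methods. The constants in the exponents are not matched, and for general algorithms the sharp behavior as $r\downarrow1$ is left open.

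## 4. Weak learners for orthants

This section proves Theorem 2(a). After passing to ranks, the sample is a multiset $S$ of at most $n$ points of $[n]^k$. Ties are allowed. The edge of an orthant classifier has the form

$$F(t)=u_0+\sum_{x\in S}u_x\,\mathbb I[x\le t],\qquad t\in\{0,\dots,n\}^k.$$

Call a set $\mathcal T$ of thresholds *$M$-norming* if $\max_t|F(t)|\le M\max_{t\in\mathcal T}|F(t)|$ for every such $F$. An $M$-norming set gives a list of quality $1/M$.

We use the following *quantile cut*. Given $m$ numbers in $[n]$ and an integer $b\ge2$, cut at the order statistics of ranks $\lceil jm/b\rceil$, $1\le j<b$. This splits $\{0,\dots,n\}$ into at most $b$ intervals $[a,a')$, each with at most $m/b$ of the numbers strictly between $a$ and $a'$.

**Lemma 4** *Let $L\ge1$ be an integer, $b=\lfloor n^{1/L}\rfloor+1$ and $K=\binom{k+L-1}{k}$. There is a family of boxes, each with a depth in $\{0,\dots,L-1\}$, with the following properties.*

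*(i) A box of depth $\ell$ contains at most $nb^{-\ell}$ sample points. At most $Kb^{k+\ell}$ boxes have depth at most $\ell$.*

*(ii) On $S$, every orthant $\{x\le t\}$ is a disjoint union of at most $K$ of the boxes.*

*(iii) The boxes and their total weights can be computed in time $2^{O(k+L)}n^{1+k/L}\log n$.*

PROOF. A node is a triple $(B,i,\ell)$ consisting of a box, an axis and a depth. The root is $([n]^k,1,0)$. At a node, apply the quantile cut to coordinate $i$ of the points of $S$ in $B$. Each resulting interval $[a,a')$ gives two children,

$$(B\cap\{x_i\le a\},\ i+1,\ \ell)\qquad\text{and}\qquad(B\cap\{a<x_i<a'\},\ i,\ \ell+1).$$

A node of depth $\ell$ holds at most $nb^{-\ell}$ points. Nodes of depth $L$ are therefore empty, and we discard them. Nodes with $i=k+1$ are terminal, and their boxes form the family.

The *type* of a path to a terminal node is the vector counting its increases of depth on each axis. Its entries sum to less than $L$, so there are $K$ types. A path ending at depth $\ell$ has $k+\ell$ steps, with at most $b$ intervals to choose from at each. This proves (i).

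Given $t$, choose at each node the interval containing $t_i$, and follow both of its children. The set $B\cap\{x_j\le t_j\text{ for all }j\ge i\}$ is the disjoint union of the corresponding sets for these children. At most one terminal node of each type is reached, which proves (ii).

There are at most $Kb^{i-1+\ell}$ nodes with given $i\le k$ and $\ell<L$. Each is processed in time $O(kb(1+nb^{-\ell})\log n)$. Since $b\le2n^{1/L}$ and $K\le2^{k+L}$, summing gives (iii). ∎

The weight of a box is an alternating sum of $F$ at its $2^k$ corners, and $u_0=F(0)$. Let $B$ be a box of the family with the largest absolute weight. Then (ii) gives

$$\max_t|F(t)|\le(1+2^kK)\max\big\{|F(t)|:\ t=0\text{ or }t\text{ is a corner of }B\big\}.\tag{3}$$

This yields a weak learner with the running time in (iii). It also shows that $0$ and the corners of all the boxes form a $(1+2^kK)$-norming set of size $O(n^{1+k/L})$. For $L=k$ we have $1+2^kK\le2^{3k}$.

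Larger budgets call for a second construction. A *cell* is a set of thresholds $\prod_i[a_i,a_i')$. Coordinate $i$ of a sample point $x$ is *undecided* in the cell if $a_i<x_i<a_i'$.

**Lemma 5** *For fixed $k$ and $s\ge1$, the thresholds can be partitioned into $O(n^{k/s})$ cells, in each of which every sample point has fewer than $s$ undecided coordinates. This takes time $O(n^{k/s+2})$.*

PROOF. Put $b=\lfloor(2^kn)^{1/s}\rfloor+1$ and cut the axes in turn. Suppose intervals have been chosen on the first $i$ axes. Let $n_j$ be the number of points with exactly $j$ undecided coordinates among these. We maintain $n_j\le2^inb^{-j}$.

On the next axis, make a quantile cut for each of these groups and take the common refinement, which has at most $kb$ intervals. In any one interval, the new value of $n_j$ is at most $n_j+n_{j-1}/b\le2^{i+1}nb^{-j}$. At the end there are at most $(kb)^k$ cells, and $n_j<1$ for $j\ge s$. ∎

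**Lemma 6** *Let $k$ and $s$ be fixed powers of two with $1\le s\le k/2$. There is a $2^{10s}$-norming set of size $O(n^{2k/s})$, computable in time $O(n^{2k/s+2})$.*

PROOF. We use induction on $s$. If $s=1$, take all thresholds. If $k=2s$, use (3) with $L=k$. Now suppose $s\ge2$ and $k\ge4s$.

Apply Lemma 5, and fix a cell with lower corner $a$ and a threshold $t$ in it. For $z\in\{0,1\}^k$, let $t^z$ have coordinate $t_i$ where $z_i=1$, and $a_i$ elsewhere. The factor $\mathbb I[x_i\le t_i^z]$ can depend on $z_i$ only if coordinate $i$ of $x$ is undecided. Hence $z\mapsto F(t^z)$ is a multilinear polynomial of degree at most $s$.

Let $p(l)$ be its average over the vectors $z$ with $l$ ones. A monomial of degree $j$ has average $\binom lj/\binom kj$. So $p$ is a polynomial of degree at most $s$, and $p(k)=F(t)$.

Put $h=k/(4s)$, which is an integer. Lagrange interpolation at $0,h,\dots,sh=k/4$ gives

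$$|F(t)|\le\sum_{j=0}^s\frac{(k/h)^s}{j!\,(s-j)!}\,|p(jh)|\le\frac{(8s)^s}{s!}\max_{|z|\le k/4}|F(t^z)|\le2^{5s}\max_{|z|\le k/4}|F(t^z)|.$$

So, at the price of a factor $2^{5s}$, it suffices to consider thresholds that agree with the lower corner of some cell outside some set $J$ of $k/4$ coordinates.

For each cell and each $J$, the restriction of $F$ to these thresholds has the same form in dimension $k/4$. Its sample is the projection on $J$ of $\{x\in S:x_i\le a_i\text{ for all }i\notin J\}$, which does not depend on the weights. The induction hypothesis for $(k/4,s/2)$ gives it a $2^{5s}$-norming set of size $O(n^{k/s})$, in time $O(n^{k/s+2})$. Take the union over the $O(n^{k/s})$ choices of the cell and $J$. ∎

PROOF OF THEOREM 2(a). Treat each $I\in\Delta$ separately and keep the best result. Adding constant coordinates lets us increase the dimension when convenient.

If $r\le16$, use (3) with $L=\lceil2k/(r-1)\rceil$. Then $1+k/L<r$ and

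$$1+2^kK\le2\Big(2e\,\frac{k+L-1}{k}\Big)^k\le2(4e)^k(1-1/r)^{-k}\le2(1-1/r)^{-40k}.$$

If $r>16$, raise the dimension to a power of two $k_0<2k$. Let $s\ge1$ be the least power of two with $s\ge4k_0/r$. Then $s\le k_0/2$ and $s\le1+16k/r$. The set from Lemma 6 can be built and searched in time $O(n^{r/2+2})=O(n^r)$. Its quality is

$$2^{-10s}\ge2^{-10}e^{-111k/r}\ge2^{-10}(1-1/r)^{111k}.\qquad∎$$

## 5. Rates of convergence with short lists

Let $\phi$ be the exponential or the logit cost. For a random pair $(X,Y)$ in $\mathbb R^d\times\{-1,1\}$, put $A(f)=\mathbb E\phi(-Yf(X))$. Let $f^*$ minimize $A$ over all measurable functions, and let $A^*=A(f^*)$. We write $A_n$ for the empirical cost of $n\ge2$ independent observations, and $P$ and $P_n$ for the true and empirical expectations.

Rates of order $n^{-2/3}$, up to logarithms, are known for functions of bounded Hardy–Krause variation and for tree ensembles (Bibaut and van der Laan, 2019; Fang, Guntuboyina, and Sen, 2021; Ki and Guntuboyina, 2026). Theorem 1 and Lemma 4 give this rate for every admissible class, with any distribution of $X$ and almost linear time per round.

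**Corollary 7** *Fix an admissible class $\mathcal C$ and $\lambda,\varepsilon>0$. There is an estimator $\widehat f_n$, computed in $\lceil n^{2/3}\rceil$ boosting rounds of $O(n^{1+\varepsilon})$ real operations each, such that*

$$\mathbb EA(\widehat f_n)-A^*\le Cn^{-2/3}(\log n)^{d+1/2}$$

*whenever $\inf_{f\in\mathcal F_\lambda(\mathcal C)}A(f)=A^*$. The constant $C$ does not depend on the distribution.*

By the inequality of Zhang (2004), the expected excess probability of error is then $O(n^{-1/3})$ up to logarithms. This is the exponent that Blanchard, Lugosi, and Vayatis obtain for stumps on the line.

PROOF. Apply Lemma 4 with $k=d$ and a fixed $L>d/\varepsilon$, and read the boxes in the original coordinates. Put $\Lambda=(4V+2)^dK\lambda$. By Theorem 1(i), every member of $\mathcal F_\lambda(\mathcal C)$ agrees on the sample with a combination of these boxes of total absolute weight at most $\Lambda$.

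Run the Frank–Wolfe algorithm for $A_n$ over such combinations. Each round finds a box of largest absolute weight, and the optimization error after $T$ rounds is $O(1/T)$ (Jaggi, 2013). Comparing with fixed members of $\mathcal F_\lambda(\mathcal C)$ gives

$$\mathbb E\big[A_n(\widehat f_n)-A_n(f^*)\big]\le Cn^{-2/3}.\tag{4}$$

The assumption and the strict convexity of $\phi$ imply $|f^*(X)|\le\lambda$ almost surely. Let $\mathcal H$ consist of the functions $f-f^*$, where $f$ is a combination of arbitrary boxes of total absolute weight at most $\Lambda$.

We use the offset method of Liang, Rakhlin, and Sridharan (2015). Fix the sample points and view functions as vectors in $\mathbb R^n$. We claim that, if $\zeta$ has independent centered entries bounded by a constant, then

$$\mathbb E\sup_{h\in\mathcal H}\big(\langle\zeta,h\rangle-\|h\|^2\big)\le Cn^{1/3}(\log n)^{d+1/2}.\tag{5}$$

To see this, apply Lemma 4 again with $L=\lfloor\log_2n\rfloor+1$. Now $b=2$, and the number of pieces is $K'=O(\log^dn)$. Let $\Pi$ be the orthogonal projection onto the span of $f^*$ and the boxes of depth at most $\frac13\log_2n$. Its rank is $O(K'n^{1/3})$. Each of the $O(K'n)$ deeper boxes $B$ has at most $n^{2/3}$ points, and

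$$\langle\zeta,h\rangle-\|h\|^2\le\tfrac14\|\Pi\zeta\|^2+2^d\Lambda K'\max_B|\langle\zeta,(1-\Pi)\mathbb I_B\rangle|.$$

The first term has expectation $O(K'n^{1/3})$. By Hoeffding's inequality, the maximum has expectation $O(n^{1/3}\sqrt{\log n})$. This proves (5).

Put $\xi=-Y\phi'(-Yf^*(X))$, which is bounded and satisfies $\mathbb E[\xi\mid X]=0$. For $h=f-f^*\in\mathcal H$, Taylor's formula gives positive constants $c_1,c_2$ with

$$\xi h+c_1h^2\le\phi(-Yf)-\phi(-Yf^*)\le\xi h+c_2h^2.$$

Hence $\widehat h=\widehat f_n-f^*$ satisfies $A(\widehat f_n)-A^*\le c_2P\widehat h^2$ and

$$c_1P_n\widehat h^2\le2\big(A_n(\widehat f_n)-A_n(f^*)\big)+\sup_{h\in\mathcal H}P_n(-2\xi h-c_1h^2).$$

By (4) and (5), $\mathbb EP_n\widehat h^2$ has the required order. Finally, let $\sigma$ denote independent random signs. Symmetrization, followed by the contraction inequality with an offset term (Meir and Zhang, 2003), gives

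$$\mathbb E\sup_{h}(Ph^2-2P_nh^2)\le\mathbb E\sup_hP_n(3\sigma h^2-h^2)\le\mathbb E\sup_hP_n(12\Lambda\sigma h-h^2).$$

Another application of (5) completes the proof. ∎

## 6. Classes without scale invariance

With no invariance requirement, the tradeoff disappears. The following example is in the spirit of Lugosi, Mendelson, and Koltchinskii (2003). Map each axis onto $(0,1)$, interleave the binary digits of the coordinates, and order points lexicographically. The threshold classifiers of this order and their negatives have VC dimension 2 and at most $2n$ traces on $n$ points. Every dyadic cube is an interval of the order, so the class is universal.

The familiar rotation-invariant classes lie at the other extreme.

**Proposition 8** *Let $d\ge2$. Suppose that $\mathcal C$ realizes every linear dichotomy of every finite set, and that its members change sign at most $B$ times along any line. Then $\gamma_{\rm list}(\mathcal C,r)=0$ for every $r<d$.*

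The assumptions hold for half-spaces, balls, ellipsoids, and oblique trees of bounded size.

PROOF. Fix an integer $K\ge d$. For $\tau\in[N]^d$, put $p_\tau(a)=\sum_{i=1}^d\tau_ia^{i-1}$. The sample consists of the $O(N)$ points

$$x(a,y)=(a,a^2,\dots,a^{d-1},y),\qquad a\in[K],\quad y\in[dK^dN+1].$$

For each $a$, let $u_\tau$ give weight $1/(2K)$ to $x(a,p_\tau(a))$ and weight $-1/(2K)$ to $x(a,p_\tau(a)+1)$. Some half-space has edge 1.

If $\langle u_\tau,g\rangle\ge d/K$, then $g$ changes sign across at least $d$ of these pairs. Since $d$ values of $p_\tau$ determine $\tau$, a given $g$ achieves this for at most $(KB)^d$ vectors $\tau$. A list of quality $d/K$ therefore has at least $N^d/(KB)^d$ members. Letting $N\to\infty$ gives $\gamma_{\rm list}(\mathcal C,r)\le d/K$, and $K$ is arbitrary. ∎

We do not know whether an analogous statement holds for arbitrary algorithms.

## 7. Proof of Theorem 1 and of the impossibility results

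### 7.1 The structure of admissible classes

PROOF OF THEOREM 1. (i) Suppose $g$ has $V+1$ breakpoints on axis $i$, and surround them by disjoint open intervals $U_j$. Choose $x^j,y^j$ that differ only in coordinate $i$, with $x_i^j,y_i^j\in U_j$ and $g(x^j)\ne g(y^j)$.

For any choice of $z^j\in\{x^j,y^j\}$, some rescaling of axis $i$ maps every $x^j$ to $z^j$. Thus $\mathcal C$ shatters $x^1,\dots,x^{V+1}$, a contradiction. On an interval free of breakpoints, $g$ is locally constant in $x_i$, hence constant in $x_i$. This gives the grid.

(ii) For atomless marginals, (1) holds almost everywhere. It has at most $(V+1)^d$ terms with bounded coefficients, which proves the second inclusion.

For the first, let $I\in\Delta$ and choose a maximal $J\in\Delta$ containing $I$. There are $g$ and $\beta$ with $c_{J,\beta}(g)\ne0$. Let $t\in(-M,M)^J$. For $z\in\{0,1\}^J$, obtain $g_z\in\mathcal C$ by moving $\beta_i$ to $t_i$ if $z_i=0$, and to $-M$ if $z_i=1$. Move all other breakpoints to positions outside $[-M,M]$ that do not depend on $z$.

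An alternating sum over $z$ cancels every term of (1) that omits some $\beta_i$. By the maximality of $J$, only one term remains:

$$\sum_z(-1)^{|z|}g_z(x)=c_{J,\beta}(g)\,\mathbb I[x_J\le t]$$

for all $x\in(-M,M)^d$ with $x_i\ne t_i$ for every $i\in J$.

Now let $M\to\infty$. Let $t_i$ decrease strictly to a prescribed limit for $i\in I$, and tend to infinity for $i\in J\setminus I$. By bounded convergence, every orthant indicator on $I$ lies in $\overline{\mathcal F_{2^d}(\mathcal C)}$. The case $I=\emptyset$ gives the constant 1, and the first inclusion follows.

(iii) The orthants span a dense subspace of every $L_1(\mu)$, so order $d$ suffices by (ii). If the order is less than $d$, let $\mu$ be uniform on $[-1,1]^d$. By (1), every member of $\mathcal C$ is orthogonal to the bounded function $\prod_i\mathrm{sign}(x_i)$, so the span is not dense. ∎

### 7.2 Orthants embed in every admissible class

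The following theorem turns the maximization of an arbitrary function on $[N]^k$ into a weak learning problem for $\mathcal C$. The idea is to take a member of $\mathcal C$ with the largest $k$-fold variation, and to place a signed copy of the problem at each of its corners.

**Theorem 9** *Let $\mathcal C$ be admissible of order $k\ge1$, and let $\eta>0$. There is a constant $C_0$ such that, for every $N$, there is a linear map $F\mapsto u^F$ from functions on $[N]^k$ to finitely supported weights on $\mathbb R^d$ with the following properties.*

*(i) For every $g\in\mathcal C$ there is a signed measure $\pi_g$ on $[N]^k$, with $\|\pi_g\|_1\le1+\eta$, such that $\langle u^F,g\rangle=\sum_t\pi_g(t)F(t)$ for all $F$.*

*(ii) For every $\tau\in[N]^k$ there is $g\in\mathcal C$ such that $\langle u^F,g\rangle=F(\tau)$ for all $F$.*

*(iii) For any $M$ boxes in $[N]^k$, one set of at most $C_0M$ points supports $u^F$ for every $F$ in the span of their indicators.*

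PROOF. Relabel the axes so that $I=[k]\in\Delta(\mathcal C)$. Put

$$\nu=\max_{g\in\mathcal C}\sum_\beta|c_{I,\beta}(g)|.$$

These sums are bounded integers, so $\nu\ge1$ and the maximum is attained by some $g_0$. Number the breakpoints of $g_0$ on each of the first $k$ axes in increasing order. For a multi-index $j=(j_1,\dots,j_k)$, let $c_j$ be the corresponding coefficient $c_{I,\beta}(g_0)$. There are at most $V^k$ multi-indices.

Extend $F$ by zero to $\mathbb Z^k$, and define

$$G(t)=\sum_j\mathrm{sign}(c_j)\,F(t-Nj).$$

The summands are supported on the disjoint cubes $Nj+[N]^k$. For functions on $\mathbb Z^k$, write

$$\nabla G(x)=\sum_{z\in\{0,1\}^k}(-1)^{|z|}G(x-z),\qquad\partial h(t)=\sum_{z\in\{0,1\}^k}(-1)^{|z|}h(t+z).$$

Then $\sum_x\nabla G(x)h(x)=\sum_tG(t)\partial h(t)$. The operator $\partial$ maps $\mathbb I[x\le\tau]$ to the unit mass at $\tau$, and it annihilates any function that does not depend on one of the $k$ coordinates.

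A classifier may behave differently on its breakpoint hyperplanes, so we average over shifts. Fix an integer $Q\ge dV(4V)^k/\eta$. For $q\in[Q]$ and $x\in\mathbb Z^k$, put

$$y_q(x)=(x,0,\dots,0)+\frac q{2Q}(1,\dots,1)\in\mathbb R^d.$$

Let $u^F$ give weight $\nabla G(x)/(\nu Q)$ to each $y_q(x)$. The mixed difference of a box indicator is supported on $2^k$ points. Hence (iii) holds with $C_0=Q(2V)^k$.

For $g\in\mathcal C$, put $h_q=g\circ y_q$. Summation by parts gives the identity in (i), with

$$\pi_g(t)=\frac1{\nu Q}\sum_q\sum_j\mathrm{sign}(c_j)\,\partial h_q(Nj+t),\qquad\|\pi_g\|_1\le\frac1{\nu Q}\sum_q\|\partial h_q\|_1.$$

Call $q$ *exceptional* if some breakpoint of $g$ is congruent to $q/(2Q)$ modulo 1. There are at most $dV$ exceptional values.

If $q$ is not exceptional, (1) holds at every $y_q(x)$. Each nonzero term indexed by $J\ne I$ omits a coordinate of $I$, because $|J|\le k$, so $\partial$ annihilates it. Each term indexed by $I$ contributes a point mass of size $|c_{I,\beta}(g)|$. Thus $\|\partial h_q\|_1\le\nu$.

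For any $q$, the difference $\partial h_q(t)$ can be nonzero only if, on each of the first $k$ axes, the corresponding closed interval of length one contains a breakpoint. This leaves at most $(2V)^k$ values of $t$, so $\|\partial h_q\|_1\le(4V)^k$. Combining the two bounds,

$$\|\pi_g\|_1\le1+dV(4V)^k/Q\le1+\eta.$$

For (ii), rescale $g_0$ so that its $l$-th breakpoint on axis $i\le k$ lies at $Nl+\tau_i+3/4$. Move its breakpoints on the other axes above 1. No $q$ is then exceptional, and $\partial h_q$ consists of the masses $c_j$ at the points $Nj+\tau$. The edge is $\nu^{-1}\sum_j|c_j|F(\tau)=F(\tau)$. ∎

The map $F\mapsto u^F$ uses only finitely many data about $\mathcal C$, namely $\nu$, $Q$ and the signs of the $c_j$. These do not depend on $N$, so they can be built into an algorithm.

### 7.3 Candidate lists

PROOF OF THEOREM 2(b). Fix $L\ge1$ and a nonempty set $\mathcal L$ of vectors in $\{0,\dots,L\}^k$, each with coordinate sum $L$. Write $|m|$ for the coordinate sum of $m$, and define

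$$\psi(m)=\frac{\#\{\ell\in\mathcal L:\ell\le m\}}{\#\mathcal L},\qquad\rho=\max\big\{\psi(m):m\in\{0,\dots,L\}^k,\ |m|\le rL\big\}.$$

We first show that

$$\gamma_{\rm list}(\mathcal C,r)\le\rho.\tag{6}$$

Take $N=b^L$ and identify $[N]$, in order, with the strings of $L$ digits in base $b$. For $\tau,t\in[N]^k$, let $m_i(\tau,t)$ be the length of the longest common prefix of $\tau_i$ and $t_i$. Put $F_\tau(t)=\psi(m(\tau,t))$. Then $0\le F_\tau\le1$ and $F_\tau(\tau)=1$.

For each $\ell\in\mathcal L$, the set $\{t:\ell\le m(\tau,t)\}$ is a box, and only $b^L$ different boxes arise as $\tau$ varies. By Theorem 9(iii), all the weights $u^{F_\tau}$ are supported on one sample of size $O(b^L)$.

Suppose this sample has a list $\mathcal D$ of quality $\gamma$ and size $O(b^{rL})$. By parts (i) and (ii) of Theorem 9, for every $\tau$,

$$\gamma\le\max_{g\in\mathcal D}\langle u^{F_\tau},g\rangle\le(1+\eta)\rho+\sum_{g\in\mathcal D}|\pi_g|\big(\{t:|m(\tau,t)|>rL\}\big).$$

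Average over a uniform $\tau$. For fixed $t$, the probability that $m(\tau,t)=m$ is at most $b^{-|m|}$. The last sum therefore has mean at most

$$(1+\eta)\,\#\mathcal D\,(L+1)^k\,b^{-\lfloor rL\rfloor-1},$$

which tends to zero as $b\to\infty$. Letting $\eta\to0$ proves (6).

*Case $r\le3/2$.* Let $\mathcal L$ contain all the vectors with sum $L$. Counting the possible differences $m-\ell$ gives

$$\rho\le\binom{\lfloor(r-1)L\rfloor+k-1}{k-1}\Big/\binom{L+k-1}{k-1}.$$

As $L\to\infty$, this tends to $(r-1)^{k-1}$. Since $(r-1)^2\le1-1/r$ and $k\ge2$, the limit is at most $(1-1/r)^{k/4}$.

*Case $r>3/2$.* Put $L=\lfloor k/(2r)\rfloor$. If $L\ge1$, let $\mathcal L$ contain the zero–one vectors with $L$ ones. A vector $m$ with $|m|\le rL$ has at most $k/2$ nonzero entries, so

$$\rho\le\binom{\lfloor k/2\rfloor}{L}\Big/\binom kL\le2^{-L}.$$

Thus $\gamma_{\rm list}(\mathcal C,r)\le2\cdot2^{-k/(2r)}$, which is also trivially true when $L=0$. In this range $-\log(1-1/r)\le1.65/r$, and $1.65/5<(\log2)/2$. The stated bound follows. ∎

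### 7.4 Arbitrary algorithms

PROOF OF THEOREM 2(c). Put $s=\lceil\delta k/(3r)\rceil-1$. Then $3sr/k<\delta$, and $(1-\epsilon)^s\le2e^{-ck/r}$ because $\epsilon\le1/2$. It suffices to show that $\gamma_{\rm time}(\mathcal C,r)\le(1-\epsilon)^s$, and we may assume $s\ge1$.

Suppose a weak learner runs in time $O(n^r)$ and has quality $\gamma>(1-\epsilon)^s$. Choose $\eta>0$ and a rational $\theta$ with

$$(1+\eta)(1-\epsilon)^s<\theta<\gamma.$$

Take a 3-CNF formula with $v$ variables and $m=O(v)$ clauses. Divide the variables into $k$ blocks of size $\lceil v/k\rceil$, adding unused variables if needed. An assignment is then a point $t\in[N]^k$, where $N=2^{\lceil v/k\rceil}$. Let $F(t)$ be the $s$-th power of the number of clauses that $t$ satisfies.

Expanding the power writes $F$ as a sum of $m^s$ indicators, each depending on at most $3s$ coordinates of $t$. Each of these is a sum of at most $N^{3s}$ box indicators, whose sides are single points or all of $[N]$. By Theorem 9, $u^F$ is supported on a sample of size $n=C_0m^sN^{3s}$, after padding with points of weight zero. The weights $\nu Qu^F$ are integers of $O(\log n)$ bits. They and the ranks of the points can be computed in time $n\cdot\mathrm{poly}(v)$.

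Run the weak learner on this input, and let $g$ be its output. With probability at least $2/3$ the following holds.

* If the formula is satisfiable, Theorem 9(ii) gives $\langle u^F,g\rangle\ge\gamma m^s>\theta m^s$.
* If every assignment violates at least an $\epsilon$ fraction of the clauses, Theorem 9(i) gives $\langle u^F,g\rangle\le(1+\eta)(1-\epsilon)^sm^s<\theta m^s$.

Comparing the edge with $\theta m^s$ therefore distinguishes the two cases. The total time is $2^{3srv/k}\,\mathrm{poly}(v)=O(2^{\delta v})$, which contradicts Gap-ETH.

The last assertion of (c) follows from $1-1/r\ge e^{-2/r}$ for $r\ge2$. ∎
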